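# Certifying Policy Values via Last-Visit Weighting with Data from Unstable Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual adaptive weighting pools the observations of a bandit experiment separately for each context, and can be far more precise than weighting whole rounds. Its weights depend on later assignment probabilities, so its known guarantees require those probabilities to be asymptotically deterministic.

We remove this requirement for lower confidence bounds. For each context and treatment, we keep only the data from the last batch in which the learner recommended that treatment onward. Suppose the learner maximizes empirical welfare or eliminates policies, over a class of any complexity. We prove that, given the realized design, the resulting estimator is stochastically smaller than if that design had been fixed in advance. This gives finite-sample conditional coverage with no complexity penalty, for arbitrary contexts when batch sizes are Poisson and for finitely many contexts when they are fixed. With doubling batches, the variance entering the bound is at most twice the fully pooled variance. In the Gaussian model, no bound that is conditionally valid for all such learners is more accurate at a nonadaptive design. A second argument shows that nothing need be discarded under two-armed Thompson sampling run separately in any number of contexts.

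## 1 Introduction

Before deploying a treatment policy, a decision maker usually wants evidence that its value exceeds a benchmark. That evidence is a lower confidence bound, and it must often be computed from the log of a contextual bandit. Such a log covers the target policy unevenly. In some contexts the bandit abandons the target's treatment early, while in others it keeps assigning it.

Zhan et al. (2021) respond by weighting each observation according to the precision available for its own context. Their contextual `MinVar` weights amount to dividing by the propensity pooled over the whole experiment. They prove a central limit theorem for the less aggressive `StableVar` weights, with discrete contexts and under *stability*: inverse propensities must be asymptotically equal to their expectations. Their contextual intervals lose nominal coverage in simulations without signal, and they ask whether the conditions can be weakened.

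The difficulty is that an observation's weight depends on decisions that the observation helped to make. The resulting biases add up over contexts, while the noise averages out.

**Example 1.** There are $m$ equally frequent contexts, two treatments, and standard normal outcomes. The target always assigns treatment 1, so its value is zero. Each context appears once in batch 1, twice in batch 2 and four times in batch 3. Batch 1 assigns treatment 1. Batch 2 assigns treatment 1 exactly where the first outcome was positive. Batch 3 tries, in each context, the treatment that batch 2 skipped. The pooled mean of treatment 1 in each context has expectation $(1/3-1/5)/\sqrt{2\pi}>0$. The standard error of the average over contexts is $O(m^{-1/2})$, so the coverage of the usual lower bound tends to zero.

Existing methods avoid this problem in two ways. The first weights each round by a scalar computed from the past (Hadad et al., 2021; Bibaut et al., 2021; Waudby-Smith et al., 2024; Leiner et al., 2026). This preserves a martingale but gives up pooling by context. The second assumes a form of stability (Guo and Xu, 2026; Shen et al., 2026). The pooled propensity is the natural efficiency benchmark (Agarwal et al., 2017; Li and Simchi-Levi, 2026), but unrestricted adaptivity can impose dimension-dependent losses, as Lin et al. (2023) show for linear models.

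We instead use the fact that the learner seeks high outcomes. If it never again recommends a treatment in some context, then lowering an earlier outcome of that treatment in that context would change none of its decisions. Its decisions are therefore only bad news about such outcomes, and a lower bound can safely ignore bad news. When batches grow geometrically, these observations carry a constant share of the information in *every* context.

Theorems 1 and 2 turn this observation into finite-sample bounds that hold conditionally on the design. Theorem 3 shows that conditional validity permits no use of the remaining observations. Theorem 4 treats Thompson sampling by a different argument.

The closest earlier ideas come from two lines of work. Nie et al. (2018) and Shin et al. (2019, 2020) use monotonicity to determine the sign of the marginal and conditional bias of a single arm's mean. Our main theorem controls a whole distribution and allows learning across contexts. It also does not require sample sizes to increase with outcomes, which fails in Example 1. Chen and Andrews (2023) show that, absent restrictions on the algorithm, optimal conditional inference uses only the last batch. They improve on this for known polyhedral selection rules, in the spirit of Andrews et al. (2024). We need the learner's recommendations but not its rule, and each context–treatment pair gets its own last batch.

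## 2 Setting

Individuals $(X,Y(1),\dots,Y(K))$ are i.i.d., with $K\ge2$ and $X$ in a standard Borel space. Write $\mu(x,w)=\mathbb E[Y(w)\mid X=x]$ and $m_2(x,w)=\mathbb E[Y(w)^2\mid X=x]$. A policy $\pi$ assigns $w$ in context $x$ with probability $\pi(x,w)$. If it is deterministic, we write $\pi(x)$ for its treatment. All functions are measurable, and $\bar\Phi$ denotes the standard normal upper tail.

The experiment has $B$ batches. Their sizes are either fixed numbers $n_k$ or independent Poisson variables with known means $n_k$. We put $T=\sum_k n_k$. Individual $t$ produces a *record* $(k_t,X_t,W_t,Y_t)$, where $k_t$ is the batch and $Y_t=Y_t(W_t)$. Let $H_k$ be the multiset of records in the first $k$ batches.

Before batch $k$, the learner computes a *recommendation*
$$S_k=\mathsf A_k(S_1,\dots,S_{k-1};H_{k-1})$$
from a countable set. Each recommendation $s$ carries a policy $\rho_s$. Treatments in batch $k$ are drawn independently with probabilities $e_k(x,w)$ that are determined by $S_1,\dots,S_k$ and may include exploration. Any independent random seed used by the learner is treated as fixed.

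We call $D=(S_1,\dots,S_B)$ the *design*. For a possible design $d$, let $\mathbb P_d$ be the law of the nonadaptive experiment that uses the assignment probabilities of $d$.

Say that $s$ *rejects* the pair $(x,w)$ if $\rho_s(x,w)=0$, and *endorses* it if $\rho_s(x,w)=1$. The same words apply to records with that pair. Theorems 1–3 use one part or the other of the following assumption, a form of Maskin's (1999) monotonicity.

**Assumption 1.** Whenever $\mathsf A_k$ returns $s$, it still returns $s$ if, holding earlier recommendations fixed,

- (a) the outcome of a record rejected by $s$ is lowered, or that of a record endorsed by $s$ is raised;
- (b) a record rejected by $s$ is deleted, or a record endorsed by $s$ is inserted. In this part, outcomes lie in $[0,1]$.

The main examples are built from the empirical welfare criterion
$$J_k(\rho)=\sum_{t:\,k_t<k}\omega_k(k_t,X_t,W_t)\,Y_t\,\rho(X_t,W_t)-\operatorname{pen}_k(\rho),\qquad \omega_k\ge0. \tag{1}$$
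The weights and the penalty may depend on earlier recommendations. Inverse propensity weights are the usual choice.

**Proposition 1.** *The following learners satisfy Assumption 1(a), and also 1(b) when outcomes lie in $[0,1]$.*

1. *Recommend the first maximizer of $J_k$ in an enumerated policy class, assuming the maximum is attained.*
2. *Starting from a finite class, keep the surviving policies whose criterion is within a preset tolerance of the best survivor's. Here $S_k$ is the set of survivors and $\rho_{S_k}$ is their uniform mixture.*

*Part (a) still holds if the weights and penalty depend on all earlier contexts and treatments.*

Proofs of the propositions are in Appendix A. This covers batched $\epsilon$-greedy welfare maximization (Langford and Zhang, 2007; Kitagawa and Tetenov, 2018) and batched policy elimination (Dudík et al., 2011). The class may be rich enough to interpolate the data. Part (a) also covers tabular upper confidence bounds, and tabular Gaussian Thompson sampling with one posterior draw per batch, for any $K$.

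Our target is
$$\theta=\int\sum_w c(x,w)\mu(x,w)\,dP_X(x),$$
where $c=\pi$ gives a policy value and $c=\pi_1-\pi_0$ gives a contrast. Since our guarantees are conditional on $D$, the policies may be chosen after seeing $D$.

## 3 Pooled estimator

Consider first a fixed design with Poisson batch sizes. The estimator $\sum_t a_{k_t}(X_t,W_t)Y_t$ is unbiased when $\sum_k n_ke_ka_k=c$, and its variance is $\int\sum_w m_2\sum_k n_ke_ka_k^2\,dP_X$. By Cauchy–Schwarz, the best such choice is $a_k=c/\bar N$, where $\bar N(x,w)=\sum_k n_ke_k(x,w)$. Its variance is
$$V^{\rm pool}=\int\sum_w\frac{c^2(x,w)\,m_2(x,w)}{\bar N(x,w)}\,dP_X(x). \tag{2}$$

For a deterministic target, this is the contextual `MinVar` estimator of Zhan et al. with zero outcome regression and expected batch sizes in the normalization. We take (2), evaluated at the realized design, as our benchmark.

## 4 Last-visit weighting

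Fix a design. A record from a batch $k<B$ is *retired* if all of $S_{k+1},\dots,S_B$ reject it. It is *retained* if all of them endorse it. Let $\mathcal Z$ be the list of all triples $(k_t,X_t,W_t)$.

**Theorem 1 (Comparison with a fixed design).** *Let $\mathbb P(D=d)>0$, and let $f$ be a bounded function of the log.*

*(a) Suppose Assumption 1(a) holds. Let $f$ depend only on $\mathcal Z$ and the outcomes of retired, retained and last-batch records. If $f$ is nondecreasing in retired outcomes and nonincreasing in retained outcomes, then*
$$\mathbb E[f\mid D=d,\mathcal Z]\le\mathbb E_d[f\mid\mathcal Z].$$

*(b) Suppose Assumption 1(b) holds and batch sizes are Poisson. Let $f$ depend only on retired, retained and last-batch records. If $f$ does not decrease when a retired record is inserted or a retained record is deleted, then*
$$\mathbb E[f\mid D=d]\le\mathbb E_d[f].$$

The proof is in Appendix C. The theorem tells us which records may receive positive weight and which may receive negative weight. Call batch $k$ *usable* for $(x,w)$ in either of two cases:

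- $c(x,w)>0$ and every $S_j$ with $j>k$ rejects $(x,w)$;
- $c(x,w)<0$ and every $S_j$ with $j>k$ endorses $(x,w)$.

The last batch is usable whenever $c(x,w)\neq0$. For a policy value, the usable batches start at the last one whose recommendation did not reject the pair, or at batch 1 if there is none. A record is usable if its batch is usable for its pair.

Define the `LastVar` estimator by
$$N(x,w)=\sum_{k\text{ usable}}n_ke_k(x,w),\qquad G_t=\mathbb 1\{t\text{ usable}\}\frac{c(X_t,W_t)\,Y_t}{N(X_t,W_t)},\qquad \widehat\theta=\sum_tG_t. \tag{3}$$
For a deterministic target, this sets the contextual `MinVar` weight to zero before the last recommended visit. Let $V$ be (2) with $N$ in place of $\bar N$, and let $b=\sup_{c(x,w)\ne0}|c(x,w)|/N(x,w)$.

**Proposition 2 (Cost of discarding).** *Let $c=\pi$. Suppose that $n_k\ge r\sum_{j<k}n_j$ for all $k$, and that $e_k(x,w)\ge\kappa\max_{j<k}e_j(x,w)$ whenever $S_k$ does not reject $(x,w)$. Then*
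$$N\le\bar N\le\Big(1+\frac1{r\kappa}\Big)N,\qquad\text{and so}\qquad V\le\Big(1+\frac1{r\kappa}\Big)V^{\rm pool}.$$

We may take $\kappa=1$ for $\epsilon$-greedy assignment with deterministic recommendations and nonincreasing $\epsilon$. The same holds for elimination with uniform assignment among surviving treatments. Doubling batches then give $V\le2V^{\rm pool}$ for every realized design, and the ratio tends to one as $r\to\infty$.

The gain over non-contextual weights is unbounded. Take a uniform first batch and a greedy second batch whose policy disagrees with a deterministic target on contexts of probability $\delta>0$. An unbiased batchwise average of inverse propensity scores must ignore batch 2, so its variance is of order $K/n_1$. In contrast, $V\le K\delta/n_1+1/n_2$.

For $z>0$, our lower bound is
$$L(z)=\widehat\theta-z\sqrt{\widehat V+z^2b^2/4},\qquad \widehat V=\sum_tG_t^2. \tag{4}$$
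The term $z^2b^2/4$ makes $L(z)$ monotone in the sense of Theorem 1(b).

**Theorem 2 (Arbitrary contexts).** *Suppose Assumption 1(b) holds and batch sizes are Poisson. Let $d$ be any design with $p_d=\mathbb P(D=d)>0$ and $0<b<\infty$. For every $z>0$,*
$$\mathbb P\big(L(z)>\theta\mid D=d\big)\le\bar\Phi(z)+3\,(b^2/V)^{1/3}, \tag{5}$$
$$\mathbb P\big(L(z)-\tfrac76z^2b>\theta\mid D=d\big)\le2e^{-z^2/2}. \tag{6}$$
*Moreover, for $\delta\in(0,1)$ and $u=\log\{2/(\delta p_d)\}$, with conditional probability at least $1-\delta$,*
$$\theta-L(z)\le\big(z+\sqrt{2u}\big)\sqrt V+b\,(z^2+u). \tag{7}$$

Neither (5) nor (6) involves the policy class, the context space, the number of batches or $p_d$. For a fixed policy with $\mathbb E\sum_w\pi^2m_2>0$, suppose Proposition 2 applies with fixed $r,\kappa$ and $e_k\ge CT^{-a}$. Then $b^2/V=O(T^{2a-1})$. The normal critical value is thus asymptotically valid for $a<1/2$, the range of exploration rates in Zhan et al., with no stability condition.

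By (7), instability can cost accuracy, but only through $\log(1/p_d)$. A union bound over designs would charge for this in advance. Here the analyst need not know $p_d$, and pays little when the design is nearly deterministic.

**Remark 1.** An experimenter can simply draw Poisson batch sizes. If sizes are fixed, the experiment is the Poisson one conditioned on an event of probability at least $\prod_k(e\sqrt{n_k})^{-1}$. Hence the bound in (6) has unconditional coverage at least $1-\alpha$ with $z^2=2\log(2/\alpha)+\sum_k(2+\log n_k)$. This is still free of the policy class and the context space.

## 5 Optimality with finitely many contexts

With finitely many contexts, fixed batch sizes cost nothing. Let $\theta=\sum_{x,w}p_xc(x,w)\mu(x,w)$, where the $p_x>0$ are known population shares or the sample shares. Suppose that $Y(w)$ given $X=x$ is Gaussian with known variance $\sigma^2(x,w)>0$.

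Let $M(x,w)$ be the number of usable records with pair $(x,w)$, assumed positive when $c(x,w)\ne0$, and let $\bar Y(x,w)$ be their mean outcome. Summing over pairs with $c\neq0$, put
$$\widetilde\theta=\sum p_xc(x,w)\bar Y(x,w),\qquad \widetilde V=\sum\frac{p_x^2c^2(x,w)\sigma^2(x,w)}{M(x,w)},\qquad \widetilde L=\widetilde\theta-z\sqrt{\widetilde V}.$$

**Theorem 3.** *(a) Under Assumption 1(a),*
$$\mathbb P(\widetilde L>\theta\mid D,\mathcal Z)\le\bar\Phi(z).$$

*(b) Let $c=\pi$, or let $c=\pi_1-\pi_0$ with $\pi_0$ deterministic. Fix a design $d$ of deterministic policies and a list $\zeta$ with $\mathbb P_d(\mathcal Z=\zeta)>0$. Let $L'$ be any function of the log such that*
$$\mathbb P(L'>\theta\mid D=d,\mathcal Z=\zeta)\le\bar\Phi(z)$$
*for every $\mu$ and every maximizer of a criterion (1) that gives the conditioning event positive probability. Then for every $\mu$ and every $q<\theta$,*
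$$\mathbb P_d(L'>q\mid\mathcal Z=\zeta)\le\mathbb P_d(\widetilde L>q\mid\mathcal Z=\zeta).$$

The proof is in Appendix D. Part (b) says that an analyst who wants conditional validity for all welfare maximizers gains no power from the discarded records, even when the experiment was in fact nonadaptive.

## 6 Thompson sampling

Thompson sampling with a fresh draw in every round rejects no treatment, so it retires no records. We can nevertheless prove an unconditional guarantee, now for the fully pooled estimator.

Keep the finite Gaussian model, fix $T$ and a deterministic target $\pi$, and allow updating after every round. Let $Y_{x,w,i}$ be the outcome revealed the $i$th time that $w$ is assigned in context $x$. Condition on $\mathcal G$, which consists of the contexts, the algorithm's random numbers, and all $Y_{x,w,i}$ with $w\ne\pi(x)$. Let $M_x$ be the total number of assignments of $\pi(x)$ in context $x$, and let $\bar Y_x$ be the mean of all their outcomes. Abbreviate $\mu_x=\mu(x,\pi(x))$ and $\sigma_x=\sigma(x,\pi(x))$.

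**Assumption 2.** Given $\mathcal G$, each $M_x$ is at least one and is a nondecreasing function of $(Y_{x,\pi(x),i})_{i\le T}$ alone.

Within one context, this is the optimistic sampling condition of Shin et al. (2019).

**Proposition 3.** *Let $K=2$, and suppose each context begins with one assignment of each treatment. Thereafter, let the probability of assigning $\pi(x)$ in context $x$ depend only on the round and on that context's counts and outcome sums. If it is nondecreasing in the outcome sum of $\pi(x)$, then Assumption 2 holds.*

This includes Gaussian Thompson sampling run separately in each context, with or without a probability floor.

**Theorem 4.** *Under Assumption 2, for any number of contexts and every $z\ge0$,*
$$\mathbb P\left(\sum_xp_x(\bar Y_x-\mu_x)>z\sqrt{\sum_xp_x^2\sigma_x^2/M_x}\ \middle|\ \mathcal G\right)\le\bar\Phi(z).$$

The theorem covers tied treatments, where stability fails. It does not follow from a bound for each context separately, because the contexts are combined with weights that depend on their own errors. The proof is in Appendix E.

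## 7 Discussion

For the learners studied here, stability is not needed to certify a policy's value with contextual weights. Our bounds can be conservative when the learner overfits, as (7) allows, but their coverage guarantees are unaffected.

The results have limits. The pooled precision is one-sided: applying our bounds to $-c$ gives valid upper bounds, but for a policy value these use only retained and last-batch records. The same restriction applies to the baseline in a contrast. The factor in Proposition 2 requires growing batches. We do not cover outcome regressions fitted on the log, linear Thompson sampling, or fully sequential Thompson sampling with three or more treatments. Extending the comparison to regression-based learners is the main open question.

## A Additional proofs

### A.1 Proof of Proposition 1

Call a policy *selected* if it is the recommended maximizer or a survivor. Lowering or deleting a rejected record leaves the criterion of every selected policy unchanged, and weakly lowers all others. Raising or inserting an endorsed record raises the criterion of every selected policy by the same amount, and all others by at most that amount. Deletion and insertion use $Y\ge0$.

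In each case, differences between selected policies are unchanged, and no unselected policy gains on a selected one. So the first maximizer and the set of survivors are unchanged. Changing an outcome alters no context or treatment in the log, which gives the last claim. ∎

### A.2 Proof of Proposition 2

Fix a pair with $c>0$. Its usable batches are $\ell,\dots,B$, where either $\ell=1$ or $S_\ell$ does not reject the pair. In the first case $N=\bar N$. In the second,
$$\bar N-N=\sum_{j<\ell}n_je_j\le\frac{n_\ell e_\ell}{r\kappa}\le\frac N{r\kappa}.\qquad∎$$

### A.3 Proof of Proposition 3

Assign $\pi(x)$ when that round's uniform random number is below its assignment probability. Compare two runs with the same $\mathcal G$, where the second has weakly larger outcomes for $(x,\pi(x))$.

Suppose the runs have assigned $\pi(x)$ equally often in context $x$. Since $K=2$, they have seen the same outcomes of the other treatment, and the second run has the weakly larger sum for $\pi(x)$. It therefore assigns $\pi(x)$ whenever the first run does. Counts change by at most one per round, so the second run's count never falls below the first's. Other contexts do not affect these assignments. ∎

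## B Auxiliary theorems

**Proposition 4 (Harris inequality).** *For bounded $f$ and $g$, we have $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$ in each of the following cases.*

*(a) They are functions of finitely many independent real variables, and in each coordinate one is nondecreasing and the other nonincreasing (Harris, 1960).*

*(b) They are functions of a finite Poisson process on a disjoint union $R\cup R'$. Inserting a point of $R$ weakly raises $f$ and weakly lowers $g$, and inserting a point of $R'$ does the opposite (Last and Penrose, 2017, Theorem 20.4).*

**Proposition 5 (Poisson sums).** *Let $S$ be the sum of a function $g$, with $|g|\le\beta$, over a Poisson process with finite intensity $\nu$. Then $S$ has mean $\int g\,d\nu$ and variance $v=\int g^2d\nu$. For $u>0$ and either sign,*
$$\mathbb P\big(\pm(S-\mathbb ES)>\sqrt{2vu}+\beta u/3\big)\le e^{-u}.$$
*If $g\ge0$, the term $\beta u/3$ can be dropped for the lower tail. If $v>0$, the distribution function of $(S-\mathbb ES)/\sqrt v$ is uniformly within $\beta/\sqrt v$ of $\Phi$.*

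The tail bounds are Bernstein's inequality applied to $\log\mathbb Ee^{\lambda(S-\mathbb ES)}=\int(e^{\lambda g}-1-\lambda g)\,d\nu$ (Boucheron et al., 2013, Chapter 2). The last statement is the Berry–Esseen bound for Poisson sums, whose constant is below one (Korolev and Shevtsova, 2012).

## C Guarantees for last-visit weighting

### C.1 Proof of Theorem 1

We represent conditioning on the design as conditioning a nonadaptive experiment on an event, show that this event is monotone, and apply Proposition 4.

*Step I: the selection event.* Let $\mathcal E$ be the set of logs satisfying
$$\mathsf A_j(d_1,\dots,d_{j-1};H_{j-1})=d_j\quad\text{for }j=1,\dots,B.$$
Construct the adaptive experiment and the experiment $\mathbb P_d$ from the same batch sizes, individuals and treatment randomization variables. If $S_j=d_j$ for all $j\le k$, the two logs agree through batch $k$. By induction, $D=d$ exactly when the nonadaptive log lies in $\mathcal E$, and then the logs coincide. Therefore
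$$\mathbb P(\,\cdot\mid D=d)=\mathbb P_d(\,\cdot\mid\mathcal E),\qquad \mathbb P_d(\mathcal E)=\mathbb P(D=d). \tag{8}$$

*Step II: monotonicity.* Since $d$ is fixed, whether a record is retired or retained depends only on its triple $(k,x,w)$.

Take a log in $\mathcal E$ and a retired record from batch $k$. Lower its outcome in case (a), or delete it in case (b). The conditions with $j\le k$ do not involve this record. For $j>k$, the record is rejected by $d_j$, so Assumption 1 preserves the $j$th condition. The log thus stays in $\mathcal E$. In the same way, it stays in $\mathcal E$ when a retained outcome is raised in case (a), or a retained record is inserted in case (b). So $\mathbb 1_{\mathcal E}$ and $f$ are monotone in opposite directions.

*Step III: negative correlation.* Split the records into four groups: retired, retained, last-batch, and all others.

In case (a), work under $\mathbb P_d$ given $\mathcal Z$, so that all outcomes are independent. In case (b), work under $\mathbb P_d$. The records then form a Poisson process with intensity
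$$n_k\,P_X(dx)\,e_k(x,w)\,\mathbb P(Y(w)\in dy\mid X=x), \tag{9}$$
and the four groups are independent Poisson processes.

The function $f$ does not depend on the fourth group, and $\mathbb 1_{\mathcal E}$ does not depend on the third. Average $f$ over the third group and $\mathbb 1_{\mathcal E}$ over the fourth. This preserves their means, the mean of their product, and their monotonicity in the first two groups. Proposition 4 now gives
$$\mathbb E_d[f\mathbb 1_{\mathcal E}]\le\mathbb E_d[f]\,\mathbb P_d(\mathcal E),$$
conditionally on $\mathcal Z$ in case (a). Dividing by the probability of $\mathcal E$ and using (8) proves both parts. ∎

### C.2 Proof of Theorem 2

*Step I: $L(z)$ is monotone.* Only retired, retained and last-batch records contribute to $L(z)$. Inserting a retired record adds a term $g\in[0,b]$ to $\widehat\theta$. With $v=\widehat V+z^2b^2/4$, the change in $L(z)$ is
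$$g-z\big(\sqrt{v+g^2}-\sqrt v\big)\ge g-\frac{zg^2}{2\sqrt v}\ge g-\frac{g^2}b\ge0.$$
Deleting a retained record removes a nonpositive term, which weakly raises $\widehat\theta$ and weakly lowers $\widehat V$. Theorem 1(b) therefore applies to $f=\mathbb 1\{L(z)>y\}$ for every $y$. It suffices to prove (5) and (6) under $\mathbb P_d$.

By (9), under $\mathbb P_d$ the sum $\widehat\theta$ has mean $\theta$, variance $V$ and terms bounded by $b$. The sum $\widehat V$ has mean $V$, variance at most $b^2V$ and terms in $[0,b^2]$.

*Step II: proof of (5).* Let $\eta=(b^2/V)^{1/3}$. The claim is trivial unless $\eta\le1/2$. Chebyshev's inequality gives $\mathbb P_d(\widehat V<(1-\eta)V)\le\eta$. Outside this event, $L(z)>\theta$ implies $\widehat\theta-\theta>(1-\eta)z\sqrt V$. By Proposition 5,
$$\mathbb P_d(L(z)>\theta)\le\bar\Phi((1-\eta)z)+\eta^{3/2}+\eta.$$
The normal density satisfies $\sup_x x\phi(x)<1/4$, so
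$$\bar\Phi((1-\eta)z)-\bar\Phi(z)\le\eta z\,\phi((1-\eta)z)\le\eta.$$
This proves (5).

*Step III: proof of (6).* We follow the empirical Bernstein argument of Maurer and Pontil (2009). By Proposition 5 with $u=z^2/2$, outside an event of probability at most $2e^{-z^2/2}$,
$$\widehat\theta-\theta\le z\sqrt V+z^2b/6\qquad\text{and}\qquad\widehat V\ge V-zb\sqrt V.$$
The second inequality implies $\sqrt V\le\sqrt{\widehat V}+zb$. Substituting this into the first gives $L(z)-\frac76z^2b\le\theta$.

*Step IV: proof of (7).* Outside an event of $\mathbb P_d$-probability at most $2e^{-u}$,
$$\theta-\widehat\theta\le\sqrt{2Vu}+bu/3,\qquad \widehat V\le V+b\sqrt{2Vu}+b^2u/3\le\big(\sqrt V+b\sqrt{u/2}\big)^2.$$
These inequalities give
$$\theta-L(z)\le(z+\sqrt{2u})\sqrt V+b\big(u/3+z\sqrt{u/2}+z^2/2\big),$$
and the last bracket is at most $z^2+u$. By (8), the exceptional event has conditional probability at most $2e^{-u}/p_d=\delta$. ∎

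## D Proof of Theorem 3

For part (a), apply Theorem 1(a) to $f=\mathbb 1\{\widetilde L>\theta\}$. Under $\mathbb P_d$ and given $\mathcal Z$, the estimator $\widetilde\theta$ is exactly $\mathcal N(\theta,\widetilde V)$.

For part (b), we construct learners whose selection makes the unusable records imitate the alternative. Work conditionally on $\mathcal Z=\zeta$, and write $d=(\rho_1,\dots,\rho_B)$.

*Step I: a null environment.* Put $\lambda=(\theta-q)/\widetilde V>0$. Let $a(x,w)=\lambda p_xc(x,w)/M(x,w)$, with $a=0$ where $c=0$, and write $a_t=a(X_t,W_t)$. Under the means $\mu^0=\mu-\sigma^2a$, the target equals $\theta-\lambda\widetilde V=q$. Tilting the law of $Y_t$ under $\mu^0$ by $e^{a_tY_t}$ gives its law under $\mu$.

*Step II: the learners.* Consider an unusable record $t$ with $a_t\ne0$. By the definition of usability, there is a first batch $j(t)>k_t$ such that
$$\rho_{j(t)}(X_t)=W_t\ \text{ if }a_t>0,\qquad \rho_{j(t)}(X_t)\ne W_t\ \text{ if }a_t<0.$$
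Let $R_j=\sum_{t:\,j(t)=j}a_tY_t$.

For each $j\ge2$, choose a deterministic rival $\rho_j'$ that differs from $\rho_j$ in every context. For a contrast, let it equal $\pi_0$ wherever $\pi_0$ differs from $\rho_j$. If $a_t<0$, then $W_t=\pi_0(X_t)$, and so $\rho'_{j(t)}(X_t)=W_t$.

The learner starts with $\rho_1$. Before batch $j\geq2$, it maximizes (1) over $\{\rho_j,\rho_j'\}$, with weight $|a_t|$ on records having $j(t)=j$ and weight zero on the rest. As $d$ and $\zeta$ are fixed, these weights are fixed functions of $(k_t,X_t,W_t)$. The penalty is $C-\xi_j$ for $\rho_j$ and zero for $\rho_j'$. Breaking ties toward $\rho_j$, the learner selects it exactly when $R_j\ge C-\xi_j$.

*Step III: a hybrid law.* Let $\psi=\mathbb 1\{L'>q\}-\bar\Phi(z)$. Let $\mathbb E^0$ denote expectation under $\mathbb P_d(\cdot\mid\mathcal Z=\zeta)$ with means $\mu^0$. Conditional validity and (8) give
$$\mathbb E^0\Big[\psi\prod_{j=2}^B\mathbb 1\{R_j\ge C-\xi_j\}\Big]\le0$$
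for all $C$ and $\xi$. Average over independent standard exponential $\xi_j$ and multiply by $e^{(B-1)C}$. This yields
$$\mathbb E^0\Big[\psi\prod_{j=2}^B\min(e^C,e^{R_j})\Big]\le0.$$
As $C\to\infty$, dominated convergence gives $\mathbb E^0[\psi\,e^{\sum_jR_j}]\le0$. Hence $\mathbb H(L'>q)\le\bar\Phi(z)$, where $\mathbb H$ is the product Gaussian law with means $\mu^0$ on usable records and $\mu$ on all others.

*Step IV: the most powerful test.* The likelihood ratio of $\mathbb P_d(\cdot\mid\mathcal Z=\zeta)$ under $\mu$ to $\mathbb H$ is proportional to
$$\exp\Big(\sum_{t\text{ usable}}a_tY_t\Big)=e^{\lambda\widetilde\theta}.$$
Under $\mathbb H$, we have $\widetilde\theta\sim\mathcal N(q,\widetilde V)$. By the Neyman–Pearson lemma, $\{\widetilde L>q\}$ is most powerful among tests of $\mathbb H$ at level $\bar\Phi(z)$. By Step III, $\{L'>q\}$ is such a test. ∎

## E Proof of Theorem 4

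We first replace each sequential experiment by a single Gaussian variable, keeping track of its sample size. We then show that the resulting error event lies in one half-space.

**Lemma 1 (Rearrangement).** *Let $\varepsilon_1,\dots,\varepsilon_T$ be independent standard normal variables, and let $Z_n=n^{-1/2}\sum_{i\le n}\varepsilon_i$. Let $M\in\{1,\dots,T\}$ be a stopping time that is nondecreasing in each $\varepsilon_i$. There exist a standard normal $G$, an independent uniform $U$, a function $\tau(g,u)$ nondecreasing in $g$, and a variable $Z\le G$, such that $(\tau(G,U),Z)$ has the law of $(M,Z_M)$.*

*Proof.* Let $\gamma$ be the standard normal law. For finite measures of equal mass, write $\nu\preceq\nu'$ if $\nu(y,\infty)\le\nu'(y,\infty)$ for all $y$. Define
$$\nu_m=\mathbb P(M=m,\ Z_m\in\cdot\,),\qquad f_n(y)=\mathbb P(M\le n\mid Z_n=y).$$
Given $Z_n=y$, the first $n$ variables equal $y/\sqrt n$ plus residuals whose law does not depend on $y$. So $f_n$ is nonincreasing.

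We claim that for each $n$ there are nonincreasing functions $0=a_0\le a_1\le\dots\le a_n=f_n$ with
$$\nu_m\preceq(a_m-a_{m-1})\gamma\qquad(1\le m\le n). \tag{10}$$
For $n=1$, take $a_1=f_1$.

Suppose the claim holds for $n$. Let $Pf(y)=\mathbb E[f(Z_n)\mid Z_{n+1}=y]$. This operator preserves monotonicity and integrals against $\gamma$. The residuals of the first $n$ variables are independent of $(Z_n,Z_{n+1})$, so $Pf_n(y)=\mathbb P(M\le n\mid Z_{n+1}=y)$.

For $u\in(0,1)$, the sets $I_m(u)=\{y:a_m(y)>u\}$ are nested lower half-lines, possibly empty or all of $\mathbb R$. The function $h_u=P\mathbb 1_{I_n(u)}$ is nonincreasing, takes values in $[0,1]$, and has integral $\gamma(I_n(u))$. It is either positive everywhere or identically zero. Let $s_m(u)\in[-\infty,\infty]$ be the smallest $s$ with $\int_{-\infty}^sh_u\,d\gamma=\gamma(I_m(u))$, and put
$$a_m'(y)=\int_0^1h_u(y)\,\mathbb 1\{y\le s_m(u)\}\,du .$$
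These functions are nonincreasing in $y$, and $0=a_0'\le\dots\le a_n'=Pf_n$.

Fix $u$. Since $h_u\le1$, the quantile function of the measure $h_u\gamma$ is at least $\Phi^{-1}$. Consider Lebesgue measure on the interval $\big(\gamma(I_{m-1}(u)),\gamma(I_m(u))\big)$. Its image under $\Phi^{-1}$ is $\gamma$ restricted to $I_m(u)\setminus I_{m-1}(u)$. Its image under the quantile function of $h_u\gamma$ is $h_u\gamma$ restricted to $(s_{m-1}(u),s_m(u)]$. The first image is therefore $\preceq$ the second. Integrating over $u$ gives
$$(a_m-a_{m-1})\gamma\preceq(a_m'-a_{m-1}')\gamma\qquad(m\le n).$$
Finally, set $a_{n+1}'=f_{n+1}$. Then $a'_{n+1}\ge a'_n$ and $(a_{n+1}'-a_n')\gamma=\nu_{n+1}$, which completes the induction.

For $n=T$ we have $a_T=1$. Define $\tau(g,u)=\min\{m:a_m(g)>u\}$, which is nondecreasing in $g$. On $\{\tau(G,U)=m\}$, the variable $G$ has the subprobability law $(a_m-a_{m-1})\gamma$. By (10), quantile coupling on each of these events produces $Z\le G$ with law $\nu_m$ on that event. ∎

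**Lemma 2 (Half-space containment).** *Let $v:\mathbb R^m\to\mathbb R^m$ satisfy $\langle v(g)-v(g'),g-g'\rangle\le0$ for all $g,g'$. For $z\ge0$, the set $E=\{g:\langle v(g),g\rangle>z\|v(g)\|\}$ is contained in $\{g:\langle a,g\rangle\ge z\}$ for some unit vector $a$.*

*Proof.* Assume $E$ is nonempty. We use an averaging step from monotone operator theory (Debrunner and Flor, 1964). Take $g_1,\dots,g_J\in E$ and convex weights $\lambda_j$. Put $v_j=v(g_j)$, $\bar g=\sum_j\lambda_jg_j$ and $\bar v=\sum_j\lambda_jv_j$. Expanding $\sum_{i,j}\lambda_i\lambda_j\langle v_i-v_j,g_i-g_j\rangle\le0$ gives
$$\langle\bar v,\bar g\rangle\ge\sum_j\lambda_j\langle v_j,g_j\rangle>z\sum_j\lambda_j\|v_j\|\ge z\|\bar v\|.$$
Hence $\|\bar g\|>z$. The convex hull of $E$ is thus disjoint from the closed ball of radius $z$ about the origin, and a separating hyperplane gives $a$. ∎

*Proof of Theorem 4.* Condition on $\mathcal G$, and put $Z_x=\sqrt{M_x}(\bar Y_x-\mu_x)/\sigma_x$. By Assumption 2, the pairs $(M_x,Z_x)$ are independent across contexts. Each $M_x$ is a stopping time for its own outcomes, because unrevealed outcomes cannot affect the run.

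Apply Lemma 1 independently in each context. We may then assume that $M_x=\tau_x(G_x,U_x)$ and $Z_x\le G_x$. Condition also on the $U_x$, and define
$$v_x(g)=\frac{p_x\sigma_x}{\sqrt{\tau_x(g_x,U_x)}}.$$
This coordinate is nonnegative, depends only on $g_x$, and is nonincreasing in it. So $v$ satisfies the hypothesis of Lemma 2.

The event in the theorem is $\{\langle v(G),Z\rangle>z\|v(G)\|\}$. Since $v\ge0$ and $Z\le G$ coordinatewise, it implies $G\in E$. The vector $G$ is standard normal, so Lemma 2 bounds its probability by $\bar\Phi(z)$. ∎
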